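\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{sketch}{Sketch of the proof}

\title{Demographic Prisoner's Dilemma: a short proof of extinction and coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gibaud's version of the Demographic Prisoner's Dilemma, at most $K$ players are ever born. They walk on a finite torus, play when they meet, and die when their wealth runs out. Gibaud showed that cooperators die out if the Sucker's loss $\bS$ is much larger than the Reward $\bR$, and that both types can live forever if gains are much larger than losses.

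We deduce both theorems from one fact: in the long run, all pairs of living players play equally often. The proof gives the best constants. If $\bS>(K-2)\bR$ and a defector is initially alive, the cooperators die out almost surely. If $\bR>(K-2)\bS$ and at least two cooperators and a defector are initially alive, then with positive probability no initial player ever dies. With larger constants, both conclusions also hold when newborns may replace the dead.
\end{abstract}

\tableofcontents

\section{Introduction}

Evolutionary game theory goes back to \cite{MP}, and \cite{NM} showed that spatial structure can protect cooperation in the prisoner's dilemma. In the Demographic Prisoner's Dilemma of \cite{Ep}, the players also move and keep their winnings. Each one always cooperates or always defects. The rich reproduce and the ruined die. Epstein observed in simulations that cooperation can persist, and \cite{DS} studied a reaction-diffusion approximation of his model.

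\cite{G17} recast the model as a Markov process on the torus $(\Z/m\Z)^2$, with room for $K$ players. Moves, games and births have rates $d$, $v$ and $b$. A player richer than $w_c$ may hand a wealth $w_0$ to a child. A cooperator wins $\bR$ against a cooperator and loses $\bS$ against a defector. A defector wins $\bT$ against a cooperator, and when two defectors play, one of them loses $2\bP$. Throughout,
\[
\bT>\bR>0,\qquad \bS>\bP>0,\qquad d,v>0,\qquad b\geq0,\qquad 0<w_0<w_c .
\]
The main result of that paper consists of its Theorems 2.2 and 2.3.

\begin{thm*}[Gibaud]
There are constants $\mu,\nu,\nu'>0$, independent of the payoffs and of the initial configuration, with the following properties.
\begin{enumerate}
\item If $\mu\bR<\bS$ and a defector is initially alive, then almost surely the cooperators die out.
\item If $\nu(\bS+w_0)<\bR$ and $\nu'(2\bP+w_0)<\bT$, and at least two cooperators and one defector are initially alive, then with positive probability none of the initial players ever dies.
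\end{enumerate}
\end{thm*}

The original proof is the only one we know of. It bounds the waiting time for a given kind of game, uniformly over configurations, and estimates the drift of wealth along the resulting stopping times. For coexistence it also uses a coupling with a ``ghost'' system in which ruined players keep playing, a Doob decomposition, the Burkholder--Davis--Gundy inequality for fourth moments, and a control of the wealth between stopping times.

The contributions of this note are the following.
\begin{itemize}
\item We prove both parts without any of these tools. We count the games of each pair by the ergodic theorem for finite Markov chains, and then add up a player's gains and losses.
\item We obtain the conditions $(K-2)\bR<\bS$ for extinction and $(K-2)\bS<\bR$ for coexistence. So the theorem holds with $\mu=\nu=\nu'=K$, and its hypothesis on $\bT$ is superfluous. For $K\geq3$, the factor $K-2$ cannot be lowered in either condition.
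\end{itemize}

Several ingredients are borrowed. From \cite{G17} we keep the remark that defectors cannot die out, and the device of first making the players rich on an event of positive probability. The rate $v/m^2$ at which a pair plays appears in \cite{G16}, where the ergodic theorem is used to pass to the limit $d\to\infty$ in the model without births. Our balance of gains and losses is the usual payoff in a well-mixed finite population, as in \cite{TFSN}. What we add is that this balance governs the spatial model path by path, for every fixed $d>0$ and in spite of births and deaths.

Section \ref{sec:spatial} defines the spatial model and states the results. Section \ref{sec:mf} recalls, for completeness, the third theorem of \cite{G17}, on a linearized Mean Field model. The proofs are in Sections \ref{sec:proofs} and \ref{sec:mfproof}. The proof of the theorem above ends with Section \ref{sec:coex}.

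\section{Spatial Model}\label{sec:spatial}

\subsection{Model}\label{sec:model}

We use the model of \cite[Section 2.1]{G17}. Let $G=(\Z/m\Z)^2$, and let $K\geq2$, since there is nothing to prove for $K=1$. A configuration gives each label $i\in\{1,\dots,K\}$ a position $X^i\in G$, a wealth $Y^i\in\R$, and a type: cooperator, defector or unborn. A cooperator or defector is \emph{alive} if its wealth is positive, and \emph{dead} otherwise. The evolution is driven by independent Poisson clocks.

\begin{enumerate}
\item \emph{Moves.} Each label has a clock of rate $d/4$ for each of the four directions. When it rings, the label takes one step in that direction.
\item \emph{Games.} Each pair $\{i,j\}$ has a clock of rate $v$. If a ring finds $i$ and $j$ alive and on the same site, they play. Two cooperators gain $\bR$ each. In a mixed pair, the defector gains $\bT$ and the cooperator loses $\bS$. Of two defectors, one chosen by a fair coin loses $2\bP$ and the other loses nothing.
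\item \emph{Births.} Each label has a clock of rate $b$. If a ring finds it alive with wealth above $w_c$, and some label is unborn, then a uniformly chosen unborn label becomes its child. The child takes the position and type of the parent. It starts with wealth $w_0$, which the parent pays.
\end{enumerate}

Paths are right continuous, and $\PP_\sigma$ denotes the law of the process started from the configuration $\sigma$. The players alive at time $0$ are called \emph{founders}. Each label is born at most once and dies at most once. Giving birth never kills, because $w_0<w_c$.

The informal description in \cite{G17} could also be read as letting newborns replace the dead. Section \ref{sec:reuse} covers that variant.

\subsection{Almost sure extinction}

\begin{thm}\label{thm:ext}
Suppose that $(K-2)\bR<\bS$. For every configuration $\sigma$ with a living defector,
\[
\PP_\sigma(\text{from some time on, no cooperator is alive})=1 .
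\]
\end{thm}

\begin{sketch}
Some defector lives forever. A cooperator plays with it as often as with any other player, and has at most $K-2$ partners from whom to recover the loss.
\end{sketch}

\subsection{Coexistence \emph{ad vitam aeternam}}

\begin{thm}\label{thm:coex}
Suppose that $(K-2)\bS<\bR$. For every configuration $\sigma$ with at least two living cooperators and one living defector,
\[
\PP_\sigma(\text{no founder ever dies})>0 .
\]
\end{thm}

\begin{sketch}
In the long run, a founder earns more from the cooperating founders than it can lose to everyone else. So rich founders are likely to survive. A suitable finite sequence of moves and games makes them all rich.
\end{sketch}

\section{Mean Field model}\label{sec:mf}

Let $\beta^0,\rho^0\geq0$, with $\beta^0+\rho^0=1$, be the proportions of cooperators and defectors. In the linearized Mean Field model, the wealth $\overline{\mathfrak C}(t)$ of a cooperator starts from $q_0>0$ and jumps at the times of a Poisson process of positive rate. The jumps are independent of each other and of these times. They equal $\bR$ with probability $\beta^0$ and $-\bS$ with probability $\rho^0$. The following is \cite[Theorem 3.3]{G17}.

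\begin{thm}\label{thm:mf}
If $\beta^0\bR>\rho^0\bS$, then $\overline{\mathfrak C}(t)\to+\infty$ almost surely, and with positive probability $\overline{\mathfrak C}(t)>0$ for all $t\geq0$.
\end{thm}

\section{Proofs on the Spatial Model}\label{sec:proofs}

We use the ergodic theorem in the following form \cite[Theorem 1.10.2]{No}. For an irreducible Markov chain on a finite set, with invariant law $\pi$, the proportion of the first $n$ steps spent at a state $a$ tends almost surely to $\pi(a)$.

Let $W^i(t)\in G$ be the sum of the steps given by the move clocks of label $i$ up to time $t$. For $i\neq j$ and $a\in G$, set
\[
N_{ij}^a(t)=\#\bigl\{r\in(0,t] : \text{the clock of $\{i,j\}$ rings at $r$ and } W^i(r)-W^j(r)=a\bigr\}.
\]
Let $N_-(t)$ and $N_+(t)$ be the smallest and the largest of these finitely many numbers. They depend on the clocks only, and not on the initial configuration.

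\begin{lemma}\label{lem}
Let $\lambda=v/m^2$. The following hold almost surely.
\begin{enumerate}
\item[(a)] $N_-(t)/t\to\lambda$ and $N_+(t)/t\to\lambda$ as $t\to\infty$.
\item[(b)] For all $0\leq s\leq t$, any two labels play together at most $N_+(t)$ times during $(s,t]$. If both are alive throughout $[s,t)$, they play together at least $N_-(t)-N_+(s)$ times during $(s,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Observed at the successive rings of the clock of $\{i,j\}$, the process $W^i-W^j$ is a random walk on the finite group $G$. Its increments take every value with positive probability, since $d>0$. So it is irreducible, with uniform invariant law, and it equals $a$ at a proportion $1/m^2$ of the rings in the limit. The number of rings up to time $t$ is asymptotic to $vt$. Hence $N_{ij}^a(t)/t\to\lambda$ for all $i,j,a$.

(b) Once $i$ and $j$ are both born, only their move clocks displace them. From then on, $X^i-X^j=W^i-W^j-a$ for some random $a\in G$ that does not change with time. Their games are therefore exactly those rings counted by $N_{ij}^a$ that find them both alive. Both bounds follow.
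\end{proof}

\subsection{Almost sure extinction}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Fix an outcome for which Lemma \ref{lem} holds. A defector can die only in a game with another defector, who survives that game. So at all times some defector is alive. As there are finitely many deaths, some defector $j$ is alive from some time on.

Suppose that a cooperator $i$ is also alive from some time on, and let $s$ be a time from which both are alive. Player $i$ loses $\bS$ in each game with $j$, and gains at most $\bR$ in each game with one of the $K-2$ other labels. For $t\geq s$ this gives
\[
0<Y^i(t)\leq Y^i(s)+(K-2)\bR\,N_+(t)-\bS\bigl(N_-(t)-N_+(s)\bigr).
\]
Dividing by $t$ and letting $t\to\infty$ yields $0\leq\lambda\bigl((K-2)\bR-\bS\bigr)$, a contradiction. So each of the finitely many cooperators that ever live dies.
\end{proof}

\subsection{Coexistence \emph{ad vitam aeternam}}\label{sec:coex}

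\begin{proof}[Proof of Theorem \ref{thm:coex}]
\emph{Step 1: rich founders survive.} Set
\[
F(t)=\bR\,N_-(t)-(K-2)\bS\,N_+(t),\qquad I=\inf_{t\geq0}F(t)\leq0 .
\]
The function $F$ is bounded on bounded intervals, and tends to $+\infty$ by Lemma \ref{lem}(a). So $I$ is almost surely finite, and there is a constant $L>0$, independent of the initial configuration, such that the event $\{L-Kw_0+2I>0\}$ has probability at least $1/2$.

Let $\zeta\leq\infty$ be the first time at which a founder dies, and let $t\leq\zeta$ be finite. We apply Lemma \ref{lem}(b) with $s=0$.
\begin{itemize}
\item A cooperating founder has gained at least $\bR N_-(t)$ from another cooperating founder, and lost at most $\bS N_+(t)$ to each of the $K-2$ remaining labels. Its net gain from games is at least $F(t)$.
\item A defecting founder has gained at least $2\bT N_-(t)$ from two cooperating founders, and lost at most $2\bP N_+(t)$ to each of the $K-3$ remaining labels. Since $\bT>\bR$ and $\bP<\bS$, its net gain from games is at least $2F(t)$.
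\end{itemize}
Births cost at most $Kw_0$ in total. Hence every founder $i$ satisfies
\begin{equation}\label{eq:low}
Y^i(t)\geq Y^i(0)-Kw_0+2I\qquad\text{for all finite } t\leq\zeta .
\end{equation}
If all founders start with wealth at least $L$, then with probability at least $1/2$ the right side is positive for all of them. On that event $\zeta=\infty$, for otherwise \eqref{eq:low} would fail at $t=\zeta$.

\emph{Step 2: the founders can become rich.} Choose integers $n,n'$ with $n\bT\geq L$ and $n'\bR\geq L+Kn\bS$. Starting from $\sigma$, consider the following finite list of rings. First the founders walk to a common site. Next, each cooperating founder in turn plays $n'$ games with another cooperating founder. Last, each defecting founder plays $n$ games with a cooperating founder. Along this list nobody is born and nobody dies, and at the end every founder has wealth at least $L$.

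With positive probability, the first rings of the process are exactly those of the list. The strong Markov property at the last of them, together with Step 1, completes the proof.
\end{proof}

\subsection{Optimality of the constants}

Let $K\geq3$. We start with all $K$ labels alive, so that no birth occurs.

Suppose that $\bS<(K-2)\bR$, and take one defector and $K-1$ cooperators. The defector never loses wealth. Up to and including the first death, the net gain of each cooperator is at least $(K-2)\bR N_-(t)-\bS N_+(t)$, which tends to $+\infty$. As in Step 1, if the initial wealths are large, then with positive probability nobody dies. So the conclusion of Theorem \ref{thm:ext} fails.

Suppose that $\bR<(K-2)\bS$, and take two cooperators and $K-2$ defectors. If nobody died, Lemma \ref{lem} would give $Y^i(t)/t\to\lambda(\bR-(K-2)\bS)<0$ for each cooperator $i$, which is absurd. So the conclusion of Theorem \ref{thm:coex} fails.

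We make no claim about the two cases of equality.

\subsection{When newborns may replace the dead}\label{sec:reuse}

In this subsection only, a child may take any label that is not alive. Then $K$ bounds only the living population, and there may be infinitely many births. Set
\[
\Lambda=K(d+b)+\binom K2v,\qquad \ell=K(m+1),\qquad \varepsilon=\left(\frac{\min(d/4,v)}{\Lambda}\right)^{\ell}.
\]

\begin{prop}
In this variant, Theorem \ref{thm:ext} holds with its payoff condition replaced by $(\ell/\varepsilon)\bR<\bS$, and Theorem \ref{thm:coex} holds with its payoff condition replaced by $\binom K2m^2(\bS+w_0)<\bR$.
\end{prop}

\begin{proof}
\emph{Extinction.} We use a drift argument, as in \cite{G17}, but for the richest cooperator and over a fixed number of rings. Let $V$ be $\bS$ plus the largest wealth of a living cooperator, with $V=0$ if there is none. The value $0$ is absorbing. One ring raises $V$ by at most $\bR$; in particular births do not raise it, since $w_0<w_c$.

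As before, some defector is always alive. The torus has diameter at most $m$, so there is a list of $\ell$ rings, padded with moves if necessary, in which this defector visits every living cooperator and plays once with each. If $V>0$, this list lowers $V$ by at least $\bS$. Since $\Lambda$ is the total rate of the clocks, the next $\ell$ rings follow the list with probability at least $\varepsilon$. Writing $V_k$ for the value of $V$ after $k\ell$ rings, we get
\[
0\leq\E_\sigma V_{k+1}\leq\E_\sigma V_k-(\varepsilon\bS-\ell\bR)\,\PP_\sigma(V_k>0).
\]
Thus $\sum_k\PP_\sigma(V_k>0)<\infty$, and $V$ reaches $0$ almost surely.

\emph{Coexistence.} Let $A(t)$ count the rings of all game clocks up to time $t$, so that $A(t)/t\to\binom K2v$. A game kills at most one player, so there are at most $K+A(t)$ births by time $t$. Lemma \ref{lem}(a) is unchanged, and Lemma \ref{lem}(b) still applies to pairs of founders up to time $\zeta$. Each founder plays at most $A(t)$ games, so \eqref{eq:low} holds with $I$ the infimum of
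\[
F(t)=\bR\,N_-(t)-(\bS+w_0)A(t).
\]
This function depends on the clocks only, and tends to $+\infty$ by hypothesis. The rest of Section \ref{sec:coex} applies unchanged.
\end{proof}

\section{Proof on the Mean Field system}\label{sec:mfproof}

Theorem \ref{thm:mf} is a classical property of random walks with positive drift (see \cite[Chapter XII]{Fe}), and we recall the standard argument.

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Let $H_n$ be the sum of the first $n$ jumps. By the strong law of large numbers, $H_n\to+\infty$ almost surely, which gives the first claim. In particular $(H_n)_{n\geq0}$ attains its minimum. So for some $n$, the event $\{H_{n+k}-H_n\geq0\text{ for all }k\geq0\}$ has positive probability. This probability does not depend on $n$. For $n=0$, the event says that $\overline{\mathfrak C}(t)\geq q_0$ for all $t$.
\end{proof}

\end{document}
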